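# Worst-Case Size of the Winner Determination Search Tree after Pruning Noncompetitive Tuples of Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

Sandholm's algorithm for winner determination in combinatorial auctions keeps a tuple of bids off a search path if other bids earn more from the same items. We ask how large the search tree can be when all tuples of at most $k$ bids are checked in this way. We assume that different sets of submitted bids have different total prices, and we count nodes before any cutoffs by revenue bounds. First, for each fixed $k$, we determine the worst case on $m$ items up to a factor $2^{O(m)}$, for every number of bids and every limit on their length. If any number of bids is allowed and each has at most $w$ items, for fixed $w\ge2$, the answer is $m^{(1-2/w+1/(kw))m}$ up to that factor. Second, we treat auctions with no limit on the number or length of bids. For all $k\le m$, the worst case is $\Theta(K/\ln 2K)^m$, where $K=m/k$. For fixed $k$, it is below the number of partitions of the items by a factor between $k^m$ and $(2k-1)^m$, up to $e^{o(m)}$.

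The main step is a result on permutations. For fixed $k\ge 2$, the largest family of permutations of $t$ points in which no quotient of two members has a cycle of length $2,\dots,k$ has size $t^{t/k}$, up to a factor $2^{O(t)}$. The case $k=2$ is Cibulka's theorem on reverse-free permutations. We also obtain the worst-case number of $k$-exchange local optima in weighted set packing, to the same precision and under the same assumption on ties.

**Keywords:** Combinatorial auction, winner determination, preprocessing, local optima, reverse-free permutations, hypergraph containers.

## 1 Introduction

In a combinatorial auction, bidders offer prices for bundles of items, and the auctioneer looks for disjoint bundles with the largest total price. Two classical exact methods differ in how much they remember about partial solutions. This paper studies the methods that lie between them.

### 1.1 Tree search

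The search SEARCH1 of Sandholm [14] builds an allocation one bid at a time. With $m$ items and $n$ bids, he shows that it has at most $(n/m)^m$ leaves. If every bundle receives a bid, the leaves are all the partitions of the items. Their number is the Bell number $B_m$, which satisfies [6]

$$\ln B_m=m(\ln m-\ln\ln m-1+o(1)).\tag{1}$$

### 1.2 Dynamic programming

The dynamic program of Rothkopf, Pekeč and Harstad [13] keeps one best solution for each set of items. It stores $2^m$ partial solutions, far fewer than $B_m$, but it stores them however few bids were received.

### 1.3 Pruning noncompetitive tuples

Sandholm's preprocessors PRE2 and PRE4 bring part of this saving into the tree search. Suppose there are bids of 6 on $\{1,2\}$, 6 on $\{3,4\}$, 5 on $\{1,3\}$ and 8 on $\{2,4\}$. The first two bids need never be on the same path, since the last two earn more from the same items.

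The test can be applied to all tuples of at most $k$ bids. The implementation in [14] uses $k=2$. With $k=m$ and no ties, at most one solution survives for each set of items, as in the dynamic program. That paper gives the cost of increasing $k$, but no bound on the benefit.

We determine the benefit in the worst case, for tie-free prices and fixed $k$, up to a factor $2^{O(m)}$. When any number of bids is allowed, it depends strongly on their length. For bids of at most two items, pruning divides the exponent of $m^m$ by $k$. For bids of at most three items, it never brings that exponent below $1/3$. For bids of unrestricted length, it saves only an exponential factor.

Section 2 defines the pruned tree. Section 3 gives the main result. Section 4 gives sharper bounds for unrestricted auctions. Section 5 considers revenue bounds and random bids. Section 6 gives applications outside auctions, Section 7 discusses related work, and Section 8 concludes.

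## 2 The pruned search tree

The items are $1,\dots,m$. There is at most one bid on each nonempty set of items, and we identify a bid with its set. Its *length* is the size of that set. Submitted bids have positive prices. As in [14], each item that has no bid on it alone receives a *dummy bid* of price zero. The number of bids includes the dummy bids, so it is at least $m$.

A *packing* $T$ is a set of pairwise disjoint bids. We write $U(T)$ for the set of items it uses, and call the sum of its prices its *revenue*. It is *exhaustive* if it uses every item.

The root of SEARCH1 is the empty packing. The children of a node $T$ are obtained by adding a bid that avoids $U(T)$ and contains the lowest-numbered item outside $U(T)$. Different nodes are different packings, and every exhaustive packing is a leaf.

**Definition 2.1** *A packing $T$ is* excludable *if there is a packing $T'$ of higher revenue with $T\cap T'=\emptyset$ and $U(T')\subseteq U(T)$. A packing* survives *if none of its subsets of at most $k$ bids is excludable. The* pruned tree *consists of the nodes of SEARCH1 that survive.*

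Excludability is Definition 3.1 of [14]. Subsets of surviving packings survive, and so does every optimal packing. We apply the test in full. The implementation in [14] skips some tuples to save time, which can only leave more nodes.

If prices are additive, nothing is excludable, so some rule for ties is needed.

**Definition 2.2** *An auction is* generic *if different sets of submitted bids have different total prices. We write $L(m,n,k,w)$ for the largest number of nodes in the pruned tree of a generic auction with $m$ items and at most $n$ bids, each of length at most $w$.*

Any auction can be made generic by a perturbation so small that it only breaks ties. Our upper bounds use survival through the following property.

**Proposition 2.1** *In a generic auction, two different surviving packings of at most $k$ bids each use different sets of items.*

**Proof.** Suppose $T\ne T'$ and $U(T)=U(T')$. Then $T\setminus T'$ and $T'\setminus T$ are nonempty, share no bid, and use the same items. They cannot both consist only of dummy bids, so their revenues differ. The one with lower revenue is excludable. $\square$

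## 3 Size of the pruned tree

For $2\le r\le m\le n$, let

$$\beta_r=\min\left\{\Big(\frac nm\Big)^{1/r},\ \Big(\frac mr\Big)^{1-\frac2r+\frac1{kr}}\right\},\qquad \beta=\max_{2\le r\le w}\beta_r .\tag{2}$$

The first term reflects the supply of bids, and the second reflects pruning. Note that $1\le\beta_r\le m/r$.

**Proposition 3.1 (main result)** *There are absolute constants $c,C>0$ such that, for all integers $k\ge1$ and $2\le w\le m\le n$,*

$$(c\beta/k)^m\le L(m,n,k,w)\le(Ck^6\beta)^m .$$

For fixed $k$, the two bounds agree up to a factor $2^{O(m)}$. For $k=1$, the proof of the upper bound does not use survival, so it also covers the unpruned tree. Two cases with fixed $k$ illustrate the formula.

1. **Few bids.** If $n\le m^{1+1/k}$, then $\beta=\Theta(\sqrt{n/m})$. The same holds without pruning, so pruning improves the worst case by at most a factor $2^{O(m)}$.

2. **Many short bids.** If $w$ is fixed and $n\ge m^w$, then $\beta=\Theta(m^{1-2/w+1/(kw)})$. The exponents are as follows.

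| | $k=1$ | $k=2$ | $k=3$ | limit in $k$ |
|---|---|---|---|---|
| $w=2$ | $1/2$ | $1/4$ | $1/6$ | $0$ |
| $w=3$ | $2/3$ | $1/2$ | $4/9$ | $1/3$ |
| $w=4$ | $3/4$ | $5/8$ | $7/12$ | $1/2$ |

The next two subsections prove the two bounds.

### 3.1 Auctions in which many packings survive

For integers $r\ge2$ and $t,k\ge1$, put

$$\rho_0=\frac{t^{1/k}}{2e^2\,t\,k^{r-2}}.$$

**Proposition 3.2** *Let $0<\rho\le\rho_0$ and $m\ge rt$. There is a generic auction on $m$ items with at most $t+2\rho\binom{rt}{r}$ submitted bids, all of length $r$, in which the number of surviving exhaustive packings is at least*

$$\frac12\Big(\frac{\rho\,t^{r-1}}{e^2r}\Big)^t.\tag{3}$$

**Proof.** Select each $r$-subset of the first $rt$ items independently with probability $\rho$. Fix a partition $W$ of these items into $r$-sets. A *rival* of $W$ is a collection of $j$ disjoint $r$-sets, none in $W$, whose union is the union of $j$ members of $W$, where $2\le j\le k$. Call $W$ *isolated* if all its members are selected and no rival has all its members selected.

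The number of rivals with $j$ members is at most $\binom tj j^{jr}/j!\le(e^2t\,k^{r-2})^j$. The expected number of fully selected rivals is therefore at most

$$\sum_{j=2}^k(t^{1/k}/2)^j\le t/2 .$$

Harris's inequality [10] says that decreasing events in independent trials are positively correlated. Since $1-x\ge e^{-2x}$ for $0\le x\le1/2$, it gives

$$\Pr[\text{no rival of }W\text{ is fully selected}]\ge e^{-t}.\tag{4}$$

The event that at most $2\rho\binom{rt}r$ sets outside $W$ are selected is also decreasing. It has probability at least $1/2$ by Markov's inequality. Both events concern only sets outside $W$. Hence, with probability at least $\rho^te^{-t}/2$, the partition $W$ is isolated and at most $t+2\rho\binom{rt}r$ sets are selected in all.

Using $r!\le er(r/e)^r$, the number of partitions $W$ is

$$\frac{(rt)!}{(r!)^t\,t!}\ge\Big(\frac{t^{r-1}}{er}\Big)^t.\tag{5}$$

So some outcome respects the limit on selected sets and has at least (3) isolated partitions. Submit its selected sets as bids, with generic prices in $[1,1+1/t]$.

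Complete an isolated $W$ with the dummy bids on the other $m-rt$ items. Consider a subset $T$ of at most $k$ of these bids, $j$ of them submitted. A packing $T'$ that excludes $T$ has at most $j$ submitted bids. It cannot have fewer, because $(j-1)(1+1/t)<j$. Its submitted bids would thus form a fully selected rival. Hence the completed packing survives. $\square$

**Proof of the lower bound in Proposition 3.1.** If $n\le4m$, then $\beta\le2$ and the claim is trivial for $c\le1/2$. Otherwise choose $r$ with $\beta_r=\beta$, and apply Proposition 3.2 with

$$t=\lfloor m/r\rfloor\ge\frac m{2r},\qquad \rho=\min\Big\{\rho_0,\frac n{4(et)^r}\Big\}.$$

Since $\binom{rt}r\le(et)^r$, there are at most $m+t+n/2\le n$ bids. Also,

$$\frac{\rho\,t^{r-1}}{e^2r}=\frac1{e^2r}\min\Big\{\frac{t^{r-2+1/k}}{2e^2k^{r-2}},\frac n{4e^rt}\Big\}\ge(c_1\beta/k)^r$$

for an absolute constant $0<c_1\le1$. So at least $\frac12(c_1/k)^m\beta^{m-r}$ leaves survive. Finally, $\beta^r\le(m/r)^r\le e^m$. $\square$

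With $r=3$ and $\rho=\rho_0$, the quantity (3) is at least $\frac12(t/(6e^4k))^t$, where $t=\lfloor m/3\rfloor$. So if any number of bids of length three is allowed, a worst case of $2^{O(m)}$ requires $k=\Omega(m)$. In contrast, for $w=2$ and $k=\lceil\log_2m\rceil$, Proposition 3.1 gives $(\log m)^{O(m)}$.

### 3.2 Counting the surviving packings

The upper bound rests on the following statement about matchings. It is the hardest step, and its proof is in Appendix A.

**Proposition 3.3** *Let $\mathcal I$ be a family of matchings in the complete bipartite graph $K_{t,t}$ that is closed under taking subsets. Suppose that no two different members of $\mathcal I$ with at most $k$ edges cover the same set of vertices. Then $\mathcal I$ contains at most $(2^{27}k^{11}t^{1/k})^t$ perfect matchings.*

**Proof of the upper bound in Proposition 3.1.** We count all surviving packings. Let $A_r(t)$ be the number that consist of exactly $t$ bids of length $r$, where $r\ge2$ and $1\le t\le m/r$. We claim that

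$$A_r(t)\le(C_1k^6\beta_r)^{rt}\Big(\frac m{rt}\Big)^{2t}\tag{6}$$

for an absolute constant $C_1\ge1$. We check this for each of the two terms that define $\beta_r$.

For the first term, since $er\le e^r$,

$$A_r(t)\le\Big(\frac{en}t\Big)^t\le\Big(e^r\cdot\frac nm\cdot\frac m{rt}\Big)^t.$$

For the second term, call the highest-numbered item of a bid its *head*, and the rest of the bid its *stem*. There are at most $(em/t)^t$ choices for the set of heads of a packing. There are at most $\big(em^{r-1}/((r-1)!\,t)\big)^t$ choices for its set of stems.

Fix both sets. The surviving packings with these heads and stems are perfect matchings between stems and heads. By Proposition 2.1, these matchings and their subsets satisfy the hypothesis of Proposition 3.3. Using $1/(r-1)!\le(e^2/r)^r$ and $t\le m/r$, we get

$$A_r(t)^{1/t}\le2^{27}e^2k^{11}\,\frac{m^r\,t^{1/k-2}}{(r-1)!}\le2^{27}e^{2r+2}k^{11}\Big(\frac mr\Big)^{r-2+1/k}\Big(\frac m{rt}\Big)^2 .$$

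Since $r\ge2$, this proves (6).

Now take a surviving packing with $t_r$ bids of length $r$ for each $r$. There are at most $2^m$ choices for its bids of length one. There are at most $2^m$ choices for $(t_2,\dots,t_w)$, since each gives a different partition of the integer $m$ after parts of size one are added. The bids of each length form a surviving packing, so (6) applies to them.

Put $x_r=rt_r/m$, and omit lengths with $t_r=0$. We have $x\ln(1/x)\le\sqrt x$, $\sum x_r\le1$ and $\sum_{r\ge2}r^{-2}<1$. The Cauchy–Schwarz inequality then gives

$$\prod_r\Big(\frac m{rt_r}\Big)^{2t_r}\le\exp\Big(2m\sum_r\frac{\sqrt{x_r}}r\Big)\le e^{2m}.$$

Altogether at most $(4e^2C_1k^6\beta)^m$ packings survive. $\square$

## 4 Auctions with unrestricted bids

Write $L(m,k)$ for the worst case over all generic auctions on $m$ items. Here we can remove the polynomial gap in $k$.

**Proposition 4.1** *There are absolute constants $c,C>0$ such that, for all $1\le k\le m$ and $K=m/k$,*

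$$\Big(\frac{cK}{\ln2K}\Big)^m\le L(m,k)\le\Big(\frac{CK}{\ln2K}\Big)^m.$$

**Proof.** Take a surviving packing of $\ell$ bids, and list its bids in any of the $\ell!$ orders. Cut the list into consecutive groups of $k$ bids, with the last group possibly smaller. Label each item by the number of its group, or by zero if it is unused.

There are at most $(\ell/k+2)^m$ labelings. By Proposition 2.1, a labeling determines the bids in every group. It therefore arises from at most $k^\ell$ lists. Thus

$$L(m,k)\le\sum_{\ell=0}^m\Big(\frac\ell k+2\Big)^m\frac{k^\ell}{\ell!}.\tag{7}$$

Put $y=\ell/k\le K$. The $m$th root of a term is at most $(y+2)(e/y)^{y/K}$, where the last factor is read as $1$ if $y=0$. If $y\le\sqrt K$, this is at most $3e\sqrt K$. Otherwise it is at most $3e\,y\exp(-y\ln K/(2K))$. Both are $O(K/\ln2K)$, which gives the upper bound.

The lower bound is trivial for $K\le e^2$. Otherwise, use Proposition 3.2 with $r=\lceil\ln K\rceil$, $t=\lfloor m/r\rfloor$ and $\rho=\rho_0$. Since $t/k\ge K/(2r)$ and $K\le e^r$,

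$$\rho_0t^{r-1}\ge\frac{(t/k)^{r-2}}{2e^2}\ge\frac1{2e^2}\Big(\frac K{2e^2r}\Big)^r.$$

So (3) is at least $\frac12(c_2K/r)^{rt}$ for an absolute constant $0<c_2\le1$. Replacing $rt$ by $m$ costs at most a factor $(K/r)^r\le e^m$. $\square$

For fixed $k$, the constant in the base can be located within a factor of two.

**Proposition 4.2** *For fixed $k$ and $m\to\infty$,*

$$\frac{B_m}{(2k-1)^m}\,e^{-o(m)}\le L(m,k)\le\frac{B_m}{k^m}\,e^{o(m)}.$$

**Proof.** By (7), $k^mL(m,k)\le\sum_{\ell\le m}(\ell+2k)^mk^\ell/\ell!$.

For $\ell\le m/\sqrt{\ln m}$, we have $k^\ell/\ell!\le e^{o(m)}/(\ell+2k)!$. By Dobinski's formula $\sum_jj^m/j!=eB_m$, these terms total at most $B_me^{o(m)}$. For large $m$, each remaining term is at most $(m+2k)^m\exp(-\frac12m\sqrt{\ln m})$, which is below $B_m$ by (1). This proves the upper bound.

For the lower bound, use Proposition 3.2 with $r=\lceil(2-1/k)\ln m\rceil$, $t=\lfloor m/r\rfloor$ and $\rho=\rho_0$. The logarithm of (3) is

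$$rt\ln(t/k)-(2-1/k)\,t\ln t-o(m).$$

Here $rt=m-O(\ln m)$ and $(2-1/k)\,t\ln t=m+o(m)$. Also $\ln(t/k)=\ln m-\ln\ln m-\ln(2k-1)+o(1)$. Comparison with (1) completes the proof. $\square$

In particular, pruning pairs reduces the unrestricted worst case by a factor between $2^m$ and $3^m$, up to $e^{o(m)}$.

## 5 Revenue bounds and random bids

### 5.1 Revenue bounds

The full algorithm of [14] has two more devices. PRE3 splits the bids into connected components. The search also bounds the revenue available below a node by $g+h$. Here $g$ is the revenue of the node, and $h$ sums, over the free items, the highest price per item among the bids containing that item. A second version of $h$ ignores bids that overlap the path or form an excludable pair with a bid on it. Neither device removes our lower bounds.

**Proposition 5.1** *To any auction from Proposition 3.2 one can add three items, numbered last, and $m+6$ bids of length at most two, with the following effect. The auction is generic and PRE3 does not split it. Every node of the old pruned tree is a node of the new one at which $g+h$ exceeds the optimal revenue, for both versions of $h$.*

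**Proof.** Call the new items $x,y,z$, and give them dummy bids. Add a bid on $\{i,x\}$ for each old item $i$. Let $R$ be the total price of all bids so far, and take $H>2R+2$. Add three *large* bids, on $\{x,y\}$, $\{y,z\}$ and $\{x,z\}$, with prices in $[H,H+1]$. Choose all new prices generically.

No new bid is excludable by itself, and the new bids connect the auction. None of them fits inside the old items, so the old nodes still survive. A pair consisting of an old bid and a large bid is not excludable, because a competing packing earns at most $R$.

At every old node, each of $x,y,z$ therefore contributes at least $H/2$ to $h$. A packing contains at most one large bid, so the optimal revenue is at most $H+1+R<3H/2$. $\square$

A search that keeps this item order and proves optimality from these bounds must expand all such nodes.

### 5.2 The uniform distribution

The *uniform* distribution of [14] draws random bids of a fixed length, with prices uniform in $[0,1]$. It was among the hardest in that paper's experiments. We consider the version in which bundles are drawn independently, and find that it attains the term $\beta_r$ in (2).

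**Proposition 5.2** *Fix $r\ge2$ and $k\ge1$, and let $r$ divide $m$. Give each $r$-set a bid independently with probability $\theta$, at an independent price uniform in $[0,1]$. Suppose $\nu=\theta\binom mr\ge m$. Then the expected number of nodes in the pruned tree is*

$$\Theta\Big(\min\big\{(\nu/m)^{1/r},\ m^{1-2/r+1/(kr)}\big\}\Big)^m,$$

*with constants depending on $r$ and $k$.*

**Proof.** The auction is generic with probability one, and the expectation of $A_r(t)$ is at most $\nu^t/t!$. The proof of the upper bound in Section 3.2 thus applies with $\nu$ in place of $n$.

For the lower bound, put $t=m/r$, $\rho=\min\{\theta,\rho_0\}$ and $\varepsilon=\rho/(\theta k)\le1/k$. Call an $r$-set selected if it has a bid of price at least $1-k\varepsilon$. This happens with probability $\rho$. Fix a partition $W$ into $r$-sets. By (4), with probability at least $(\rho/k)^te^{-t}$, all its members have bids of price at least $1-\varepsilon$ and no rival is fully selected.

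In that event, any $j\le k$ members of $W$ earn at least $j-k\varepsilon\ge j-1$. A packing that excludes them must have $j$ submitted bids, each of price above $1-k\varepsilon$. These would form a fully selected rival, so $W$ survives. Multiplying by (5) and using $\theta t^{r-1}\ge e^{-r}\nu/m$ gives the claim. $\square$

## 6 Other applications

**Local search.** Call a solution of weighted set packing *$k$-optimal* if it cannot be improved by deleting at most $k$ sets and inserting at most $k$ sets. Suppose different collections of sets have different weights. Then the bounds of Proposition 3.1 also hold for the largest possible number of $k$-optimal solutions, with $m$ elements and at most $n$ sets of size at most $w$.

For the upper bound, Section 3.2 only compares two packings with the same union and the same number of sets, at most $k$. For the lower bound, the isolated partitions of Section 3.1 use every item that occurs in a submitted bid, so they are $k$-optimal.

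**Permutations.** The case of bipartite matchings can be stated without prices.

**Proposition 6.1** *Let $k\ge2$. Let $f_k(t)$ be the largest size of a family of permutations of $t$ points in which $\sigma^{-1}\tau$ has no cycle of length $2,\dots,k$ for any members $\sigma,\tau$. Then*

$$\big(t^{1/k}/(2e^4)\big)^t\le f_k(t)\le\big(2^{27}k^{11}t^{1/k}\big)^t.$$

**Proof.** View permutations as perfect matchings of $K_{t,t}$. Suppose different submatchings of $\sigma$ and $\tau$, with at most $k$ edges, cover the same vertices. Then $\sigma^{-1}\tau$ permutes a set of at most $k$ points nontrivially, and so has a forbidden cycle. Hence Proposition 3.3 applies to the submatchings of the members.

For the lower bound, select each edge of $K_{t,t}$ with probability $\rho_0$, taking $r=2$. By (4), the expected number of isolated perfect matchings is at least $t!\,\rho_0^te^{-t}\ge(t^{1/k}/(2e^4))^t$. If two of them had a forbidden cycle, the edges of one on that cycle would be a fully selected rival of the other. $\square$

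## 7 Related counting results

The closest earlier result concerns reverse-free permutations, which were studied by Füredi, Kantor, Monti and Sinaimeri [7]. Cibulka [4] proved that $f_2(t)=t^{t/2+O(t/\log t)}$. Thus Propositions 3.3 and 6.1 for $k=2$ are due to him, apart from the explicit constants. We know of no earlier determination of the exponent for $k\ge3$.

Harcos and Soltész [9] and Byrne and Tait [2] construct large families of Hamilton paths whose pairwise unions avoid a given even cycle. They work inside dense graphs that contain no such cycle, and optimal graphs of this kind are known only for a few lengths. The standard random argument of Section 3.1 does not need them. The graph may contain short cycles, provided many matchings have no rival.

Local optima have been counted in random instances. Grundel, Krokhmal, Oliveira and Pardalos [8] bound their expected number in the multidimensional assignment problem. Manthey and van Rhijn [11] bound the expected number of 2-optimal traveling salesman tours by roughly the square root of the number of tours. Our upper bounds hold for every tie-free choice of weights.

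Appendix A uses the hypergraph container method of Balogh, Morris and Samotij [1] and Saxton and Thomason [15], in the form proved by Campos and Samotij [3]. Morris and Saxton [12] combined containers with counts of even cycles to bound the number of graphs without a cycle of given even length. Our objects are the two alternate halves of a cycle, which require a different estimate. The classification of paths that we use for it is adapted from Conlon, Janzer and Lee [5].

## 8 Conclusions and future research

For tie-free prices and fixed $k$, we determined the worst-case size of the pruned tree up to a factor $2^{O(m)}$, for every number and maximum length of bids. When bids are numerous and short, pruning tuples of $k\ge2$ bids lowers the exponent. When they are few or unrestricted, it saves at most an exponential factor. If any number of bids of length three is allowed, tuples of $\Omega(m)$ bids are needed to reach a worst case of $2^{O(m)}$.

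Two gaps remain. We have not found the exact base in Proposition 4.2, even for pairs, where it lies between $2$ and $3$. Also, when $k$ grows with $m$, the bounds in Proposition 3.1 differ by a factor $k^{O(m)}$. In particular, we do not know the exponent for bids of length three when $k$ is a fixed fractional power of $m$.

## References

[1] J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the American Mathematical Society*, 28:669–709, 2015.

[2] J. Byrne and M. Tait. Improved upper bounds on even-cycle creating Hamilton paths. arXiv:2304.02164, 2023.

[3] M. Campos and W. Samotij. Towards an optimal hypergraph container lemma. arXiv:2408.06617, 2024.

[4] J. Cibulka. Maximum size of reverse-free sets of permutations. *SIAM Journal on Discrete Mathematics*, 27:232–239, 2013.

[5] D. Conlon, O. Janzer, and J. Lee. More on the extremal number of subdivisions. *Combinatorica*, 41:465–494, 2021.

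[6] N. G. de Bruijn. *Asymptotic Methods in Analysis*. North-Holland, 1958.

[7] Z. Füredi, I. Kantor, A. Monti, and B. Sinaimeri. On reverse-free codes and permutations. *SIAM Journal on Discrete Mathematics*, 24:964–978, 2010.

[8] D. A. Grundel, P. A. Krokhmal, C. A. S. Oliveira, and P. M. Pardalos. On the number of local minima for the multidimensional assignment problem. *Journal of Combinatorial Optimization*, 13:1–18, 2007.

[9] G. Harcos and D. Soltész. New bounds on even cycle creating Hamiltonian paths using expander graphs. *Combinatorica*, 40:435–454, 2020.

[10] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[11] B. Manthey and J. van Rhijn. Counting locally optimal tours in the TSP. arXiv:2410.18650, 2024.

[12] R. Morris and D. Saxton. The number of $C_{2\ell}$-free graphs. *Advances in Mathematics*, 298:534–580, 2016.

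[13] M. H. Rothkopf, A. Pekeč, and R. M. Harstad. Computationally manageable combinatorial auctions. *Management Science*, 44:1131–1147, 1998.

[14] T. Sandholm. Algorithm for optimal winner determination in combinatorial auctions. *Artificial Intelligence*, 135:1–54, 2002.

[15] D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201:925–992, 2015.

## A Proof of Proposition 3.3

The case $k=1$ follows from $t!\le t^t$, so let $k\ge2$. The plan is to show that a small part of a member of $\mathcal I$ confines the rest to about $t^{1+1/k}$ edges. We use two lemmas. The first is Theorem A of [3].

**Lemma A.1 (Campos and Samotij)** *Let $\mathcal H$ be a family of $a$-element subsets of a finite set $V$, and let $0<p\le1/(8a^2)$. Call a subset of $V$ independent if it contains no member of $\mathcal H$. There are a family $\mathcal S$ of subsets of $V$, a map $g$ from the independent sets to $\mathcal S$, and a map $f:\mathcal S\to2^V$ such that:*

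1. *$g(I)\subseteq I\subseteq f(g(I))$ for every independent set $I$.*
2. *$|S|\le8a^2p|V|$ for every $S\in\mathcal S$.*
3. *For every $S\in\mathcal S$ there is a family $\mathcal G$ of subsets of $f(S)$, each of size at least two, with $\sum_{G\in\mathcal G}p^{|G|}\le p|f(S)|$. Every member of $\mathcal H$ inside $f(S)$ contains a member of $\mathcal G$.*

The second lemma says that such a family $\mathcal G$ cannot block every short exchange in a dense graph.

**Lemma A.2** *Let $E$ be a set of $N=Kt^{1+1/k}$ edges of $K_{t,t}$, where $K\ge2^{11}k^3$. Let $p\ge2^{15}k^7t/(KN)$. Let $\mathcal G$ be a family of subsets of $E$, each of size at least two, with $\sum_{G\in\mathcal G}p^{|G|}\le2kpN$. Then there are disjoint sets $T,T'\subseteq E$ of the same size $a$, with $2\le a\le k$, such that every vertex has the same degree in $T$ and in $T'$, and neither set contains a member of $\mathcal G$.*

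**Proof.** Put $d=\lfloor N/(8kt)\rfloor$, $D=d-1$ and $F=D/t^{1/k}$. The hypotheses give

$$D\ge\frac N{16kt},\qquad D\ge F\ge\frac K{16k}\ge128k^2,\qquad pDF\ge128k^5.\tag{8}$$

**Step 1: Equalizing the degrees.** Split each vertex into copies and share its edges among them, so that every copy has degree $d$ except at most one of smaller degree. Discard isolated vertices. The result is a simple bipartite graph $\Gamma$ with edge set $E$ and maximum degree at most $d$. At most $2t$ of its vertices have degree below $d$, and it has at most $2N/d+2t\le33kt$ vertices.

It suffices to find a cycle of length at most $2k$ in $\Gamma$ such that neither of its two sets of alternate edges contains a member of $\mathcal G$. Merging the copies again preserves equality of degrees.

**Step 2: There are many paths.** Paths in $\Gamma$ are directed and have no repeated vertices. Start a random walk on one of the $2N$ directed edges, chosen uniformly. Extend it $k-1$ times as follows. If the current endpoint has degree below $d$, stop. Otherwise leave by one of its $D$ other edges, chosen uniformly.

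By induction on $i$, each directed edge is the $i$th edge of the walk with probability at most $1/(2N)$. So the walk stops early with probability at most $k\cdot2td/(2N)\le1/8$. It repeats a vertex with probability at most $k^2/D\le1/8$. Each completed walk has probability $1/(2ND^{k-1})$. Hence $\Gamma$ has at least $\frac32ND^{k-1}$ paths of length $k$.

**Step 3: Critical paths.** We classify paths by induction on their length. Every path of length one is *light*. A path of length $b\ge2$ is *admissible* if both its subpaths of length $b-1$ are light. An admissible path is *light* if at most $F^{b-1}$ admissible paths of length $b$ have the same start and end as it. Otherwise it is *critical*.

These notions are unchanged by reversing paths. Every proper subpath of an admissible path is light. At most $F^{b-1}$ light paths of length $b$ lead from one given vertex to another.

The number of light paths of length $k$ is thus at most

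$$(33kt)^2F^{k-1}=\frac{1089k^2}K\,ND^{k-1}\le\tfrac12ND^{k-1}.$$

So at least $ND^{k-1}$ paths of length $k$ are not light. In each of them, a shortest subpath that is not light is critical. A path of length $a$ lies in at most $kD^{k-a}$ paths of length $k$. Therefore, for some $a$ with $2\le a\le k$, there are at least $ND^{a-1}/k^2$ critical paths of length $a$. Fix this $a$.

**Step 4: There are many cycles.** Let $P$ be a critical path of length $a$. More than $F^{a-1}$ admissible paths $P'$ of length $a$ have the same start and end, and all of them are critical.

Suppose $P'$ visits a given interior vertex of $P$ after $i$ steps. Its two pieces are light, so there are at most $F^{i-1}F^{a-i-1}=F^{a-2}$ such paths. In all, at most $k^2F^{a-2}\le F^{a-1}/2$ choices of $P'$ meet the interior of $P$. The number of ordered pairs $(P,P')$ of critical paths of length $a$ with common start, common end and disjoint interiors is therefore at least

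$$\frac{N(DF)^{a-1}}{2k^2}.\tag{9}$$

Each pair forms a cycle of length $2a$. Call the two common endpoints its *junctions*.

**Step 5: Few cycles are blocked.** Fix $G\in\mathcal G$ and put $j=|G|\ge2$. We claim that at most $(4k)^j(DF)^{a-j}$ of these pairs have $G$ inside one of their two sets of alternate edges.

Choose a position and direction on the cycle for each edge of $G$, in at most $(4a)^j$ ways. The edges of $G$ leave $j$ gaps with known endpoints. The gaps have odd lengths $2b_i-1$, where $\sum_ib_i=a$. Since $j\ge2$, every $b_i$ is less than $a$.

A gap of length $2b-1$ contains an arc of length $b$ that lies entirely in $P$ or entirely in $P'$. This is clear if no junction is interior to the gap. If one junction is, take the longer side of it. If both are, the gap contains all of $P$ or all of $P'$. Choose such an arc by a rule that depends only on the positions.

Fill in the other $b-1$ edges of the gap by walking inward from its endpoints, with at most $D$ choices per edge. The arc now has known endpoints. It is a proper subpath of a critical path, so it is light, and there are at most $F^{b-1}$ choices for it. The gap thus has at most $(DF)^{b-1}$ fillings. Multiplying over the gaps proves the claim.

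Put $q=4k/(DF)$. By (8), $q/p\le1/(32k^4)$. Every member of $\mathcal G$ has size at least two, so the number of pairs blocked by some member is at most

$$(DF)^a\sum_{G\in\mathcal G}q^{|G|}\le(DF)^a\Big(\frac qp\Big)^2\,2kpN\le\frac{N(DF)^{a-1}}{4k^2}.$$

This is less than (9), so some cycle is not blocked. $\square$

**Proof of Proposition 3.3.** Put $K_0=2^{22}k^{10}$, $N_0=K_0t^{1+1/k}$ and $\lambda=t/N_0$. For a set $E$ of edges, define

$$Z(E)=\sum_{I\in\mathcal I,\ I\subseteq E}\lambda^{|I|}.$$

If $|E|\le N_0$, then $Z(E)\le(1+\lambda)^{N_0}\le e^t$. Now suppose $|E|=N=xN_0$ with $x>1$. We show that some $E'\subseteq E$ satisfies

$$|E'|<N/2\qquad\text{and}\qquad Z(E)\le(4ekx^2)^{t/(4x)}\,Z(E').\tag{10}$$

Put $K=xK_0$, $p=2^{17}k^7t/(KN)$ and $s=8k^2pN=t/(4kx)$. Since $s\le N$, we have $p\le1/(8k^2)$. With $y=s/(\lambda N)=1/(4kx^2)\le1$,

$$\sum_{S\subseteq E,\ |S|\le s}\lambda^{|S|}\le y^{-s}(1+y\lambda)^N\le(4ekx^2)^s.\tag{11}$$

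Let $V_2=E$. For $a=2,\dots,k$ in turn, apply Lemma A.1 to the family $\mathcal H_a$ of $a$-subsets of $V_a$ that are not in $\mathcal I$. Since $\mathcal I$ is closed under subsets, each $I\in\mathcal I$ inside $V_a$ is independent, and $I\setminus g(I)$ belongs to $\mathcal I$. Hence

$$Z(V_a)\le\sum_{S\in\mathcal S}\lambda^{|S|}Z(f(S)\setminus S).$$

Choose $S\in\mathcal S$ to maximize $Z(f(S)\setminus S)$. Put $V_{a+1}=f(S)\setminus S$, and let $\mathcal G_a$ be the family that part 3 of the lemma gives for this $S$. By (11), $Z(V_a)\le(4ekx^2)^sZ(V_{a+1})$. So $E'=V_{k+1}$ satisfies the second part of (10).

Suppose $|E'|\ge N/2$. Let $\mathcal G$ consist of the members of $\mathcal G_2,\dots,\mathcal G_k$ that lie inside $E'$. Then

$$\sum_{G\in\mathcal G}p^{|G|}\le kpN\le2kp|E'|.$$

Passing from $E$ to $E'$ reduces each of $K$ and $N$ by a factor of at most two. Thus Lemma A.2 applies to $E'$ with this $p$, and gives sets $T,T'$ of some size $a$.

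If both sets were in $\mathcal I$, they would be different matchings with at most $k$ edges that cover the same vertices. So one of them, say $T$, is not in $\mathcal I$. Then $T\in\mathcal H_a$, and $T$ contains a member of $\mathcal G_a$. That member lies inside $E'$ and so belongs to $\mathcal G$, contrary to the choice of $T$. This proves (10).

Start from all edges of $K_{t,t}$ and apply (10) until at most $N_0$ edges remain. Taken in reverse order, the values of $x$ exceed $1,2,4,\dots$. The function $\ln(4ekx^2)/x$ decreases for $x\ge1$. So the logarithms of the factors in (10) sum to at most

$$t\sum_{i\ge0}\frac{\ln(4ek)+2i\ln2}{4\cdot2^i}=t\ln\big(4\sqrt{ek}\big).$$

Therefore $Z(K_{t,t})\le(4e\sqrt{ek})^t\le(32k)^t$. Each perfect matching in $\mathcal I$ contributes $\lambda^t$ to this sum. Their number is thus at most $(32k/\lambda)^t=(2^{27}k^{11}t^{1/k})^t$. $\square$
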